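# No Shortcut After Pruning: Tight Lower Bounds for Optimal Decoding of Probabilistic Hierarchical Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical metrics grade a mistake by its position in a class tree, and each metric has its own optimal decision rule. Plaud et al. (2025) compute this rule for any *hierarchically reasonable* metric: they discard nodes whose probability is below a metric-dependent threshold and search the rest by brute force. We prove that this method is optimal in the worst case. Let $K$ be the number of classes and $W$ the largest number of nodes that can survive the threshold. On every hierarchy without single-child nodes, some metric with $\mathcal O(\log K)$-bit integer costs requires $\Omega(WK)$ operations per sample. The bound is unconditional and holds for randomized algebraic computation trees with unlimited preprocessing. Hence the depth factor in their running time is necessary, and reasonableness alone gives no asymptotic gain over full brute force. For real costs and deterministic decoders we also find the leading constant: when $1\ll W\ll K$, $(2+o(1))WK$ arithmetic operations are necessary and sufficient.

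## 1. Introduction

Confusing two breeds of dog usually matters less than confusing a dog with a car. Hierarchical classification expresses this by placing the classes at the leaves of a tree and letting an uncertain model answer with an internal node. Given a distribution over $K$ leaves, the best answer is the node of least expected cost. Trying every node takes order $K^2$ operations per sample.

Plaud et al. (2025) identified a condition under which most of this work can be skipped. They call a metric hierarchically reasonable when each step towards the true leaf lowers the cost. Such a metric has a threshold $q$ below which no node is optimal. Their Theorem 4.4 states a running time of $\mathcal O(d_{\max}K+|\mathcal N|)$ on a tree of depth $d_{\max}$ with node set $\mathcal N$. The proof bounds the number of surviving nodes by $(d_{\max}+1)/q$ and treats $1/q$ as a constant.

There seems to be room for improvement. The tree distance loss can be decoded in linear time, without the factor $d_{\max}$. The factor $1/q$ might be an artifact of pruning. A decoder also need not know the expected costs, only which one is smallest, and it may study the metric for as long as it likes beforehand.

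**Contributions.** We describe a model that allows all these shortcuts (Section 3). We then show that both factors are necessary, on each hierarchy separately and even with randomization. For deterministic decoders, we show that the leading constant of the pruning algorithm is optimal as well (Section 4). Finally, we evaluate the bounds at the sizes of two standard hierarchies (Section 5).

## 2. Related work

Efficient optimal rules are known for particular metrics. These include the HMC-loss (Bi & Kwok, 2012) and the tree distance loss with its variants (Ramaswamy et al., 2015; Mekala et al., 2018; Cao et al., 2024). To our knowledge, the algorithm of Plaud et al. (2025) is the best available for the whole reasonable class, and no superlinear lower bound was known.

Decoding means finding the smallest of $m$ linear forms in $K$ variables. The cost of *evaluating* generic forms after preprocessing is classical and rests on counting parameters (Motzkin, 1955; Winograd, 1970; see also Kaminski & Shparlinski, 2021). Similar arguments apply to testing generic polynomial *equations* (Bürgisser et al., 1992; 1993). These results do not settle our question, because deciding can be much cheaper than evaluating. One precomputed random combination tests $m$ linear equations in $\mathcal O(K)$ operations.

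For *inequalities*, Rabin (1972) showed that $m$ sign tests are needed to certify that $m$ independent forms are positive. With randomization, $\mathcal O(\log^2m)$ polynomial sign tests find a maximum (Ting & Yao, 1994). Lower bounds that are logarithmic in the number of faces of a polyhedron (Grigoriev, 1999) give only order $m$ here. Conditional bounds for nearest neighbor search (see Bringmann, 2021) ignore polynomial factors in the dimension, so they are silent when $m\le K$. We need the product $mK$.

Our proofs borrow three ideas. The analysis of sign changes through leading monomials follows Grigoriev et al. (1996) and Grigoriev & Karpinski (1997). Describing Taylor coefficients by few parameters goes back to Strassen (1974) and Schnorr (1978). Handling high multiplicities by a small perturbation is in the spirit of Bürgisser (2004). The new steps are to recover many rows of a cost matrix from a single run of a randomized decoder, and to plant an arbitrary matrix in a reasonable metric on any hierarchy.

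## 3. Problem formulation

**Hierarchy.** Let $\mathcal T$ be a tree with node set $\mathcal N$, root $\mathbf r$ and a set $\mathcal L$ of $K$ leaves. A node $n$ has parent $\pi(n)$, depth $d(n)\le d_{\max}$, leaf descendants $\mathcal L(n)$ and ancestors $\mathcal A(n)\ni n$. We assume that the root has at least two children. We call $\mathcal T$ *branching* if every internal node does, in which case $|\mathcal N|<2K$ and $d_{\max}<K$.

**Risk.** For a distribution $p\in\Delta(\mathcal L)$, put $p(n)=\sum_{l\in\mathcal L(n)}p(l)$. A metric is a map $C:\mathcal N\times\mathcal L\to\mathbb R$. A node is optimal if it minimizes $\mathcal R(n|p)=\sum_lp(l)C(n,l)$.

> **Definition 3.1. Reasonable metric** (Plaud et al., 2025). For $n\ne\mathbf r$, let $\delta_{nl}=C(n,l)-C(\pi(n),l)$. The metric $C$ is hierarchically reasonable if $\delta_{nl}<0$ for $l\in\mathcal L(n)$ and $\delta_{nl}>0$ otherwise. Its threshold is
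> $$q(C)=\min_{n\ne\mathbf r}\frac{a_n}{a_n+b_n},\qquad a_n=\min_{l\notin\mathcal L(n)}\delta_{nl},\quad b_n=\max_{l\in\mathcal L(n)}(-\delta_{nl}).$$

For $q\in[0,1)$, let $\mathcal M_q$ be the set of reasonable metrics with $q(C)>q$. Thus $\mathcal M_0$ is the whole class.

> **Definition 3.2. Decoder.** A *program* is a finite algebraic computation tree. Each instruction applies one of $+,-,\times,\div$ to two operands, branches three ways on the sign of an operand, or returns a node. An operand is an input $p(l)$, an earlier result or any real constant. Division by zero never occurs.
>
> A *deterministic decoder* for $C$ is a program that returns the optimal node whenever it is unique. A *randomized decoder* is a random program that does so with probability at least $2/3$ on each such input; its output is jointly measurable in the seed and the input. The *cost* is the largest number of operations and tests executed, over all seeds and inputs.

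**Remark.** A program may depend on $C$ in any way and have any size. Preprocessing, memory and index computations are therefore free.

### 3.1. Decoding by pruning

> **Definition 3.3. Width.** $W_q=\max_{p\in\Delta(\mathcal L)}|\{n:p(n)>q\}|$.

Equivalently, $W_q$ is the largest number of nodes covered by $h$ root-to-leaf paths with $hq<1$. Indeed, the lowest nodes of $\{n:p(n)>q\}$ have disjoint leaf sets, and conversely $p$ can be uniform on $h$ leaves. In particular $W_0=|\mathcal N|$ and $W_{1/2}=d_{\max}+1$. For $q>0$ we have $W_q\le1+(\lceil1/q\rceil-1)d_{\max}$, with equality when enough subtrees of the root reach full depth.

> **Proposition 3.4** (Plaud et al., 2025, with operations counted). Every $C\in\mathcal M_q$ has a deterministic decoder using at most $2W_qK+K+|\mathcal N|-3$ arithmetic operations and $2|\mathcal N|$ tests.

*Proof.* If $p(n)\le q$, then $\mathcal R(n|p)-\mathcal R(\pi(n)|p)\ge a_n(1-p(n))-b_np(n)>0$, so $n$ can be discarded. Node probabilities take $K-1$ additions, and comparing them with $q$ takes $|\mathcal N|-1$ subtractions. Each of the at most $W_q$ remaining risks takes $2K-1$ operations. Comparing them takes at most $W_q-1$ more. ∎

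## 4. Lower bounds for hierarchically reasonable metrics

### 4.1. Randomized decoders

> **Theorem 4.1.** For every branching hierarchy and every $q\in[0,\frac12]$, there is a metric $C\in\mathcal M_q$ with integer values in $[0,512K^5]$ for which every randomized decoder has cost at least $2^{-17}W_qK$.

The worst-case cost over $\mathcal M_q$ is therefore $\Theta(W_qK)$. The two ends of the range answer the questions of the introduction.

> **Corollary 4.2.** On every branching hierarchy, the worst-case cost of decoding is $\Theta(|\mathcal N|K)$ over all reasonable metrics, and $\Theta(d_{\max}K)$ over $\mathcal M_{1/2}$.

On a complete binary tree, the bound of Plaud et al. reads $\mathcal O(K\log K)$, yet some reasonable metric needs $\Omega(K^2)$. Their Theorem 4.4 must thus be read with $q$ bounded away from zero, and no other algorithm can remove this proviso.

*Sketch of the proof.*

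1. We build a metric for which $m+1=\Theta(W_q)$ nodes tie at one distribution. Near it, their risks are proportional to $0$ and the coordinates of $x+My$. Here $(x,y)$ parametrizes the input, and $M$ is an arbitrary $m\times k$ matrix with $k=\Theta(K)$.
2. We make these coordinates positive and of very different sizes. Changing any one sign changes the answer. Some run of the decoder must be sensitive to $m/3$ of these changes.
3. The derivatives of one polynomial computed from that run determine $m/3$ rows of $M$ from the other rows. A run of length $T$ offers $K^{\mathcal O(T)}$ possibilities for those rows, once some lower-order choices are fixed. For most integer matrices this forces $T=\Omega(mk)$.

The full proof is in Appendices C.1–C.3.

### 4.2. The leading constant

> **Theorem 4.3.** Take any hierarchy and $q\in[0,1)$. Write $W=W_q$, assume $2W\le K$, and put $\Lambda=(W-1)(K-2W+1)$.
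>
> 1. For some $C\in\mathcal M_q$, every deterministic decoder executes, on some input, at least $2\Lambda-K$ arithmetic operations, of which at least $(\Lambda-K)/2$ are multiplications or divisions.
> 2. Every $C\in\mathcal M_q$ has a deterministic decoder with at most $W\lceil K/2\rceil$ multiplications and no division.

On branching hierarchies with $W\to\infty$ and $W=o(K)$, the optimal number of operations is thus $(2+o(1))WK$, and pruning attains it. Its multiplications can be halved, and no more, but each one saved is asymptotically paid for by an addition.

*Sketch of the proof.* A deterministic decoder must detect every combination of sign changes. This lets us recover all of $M$ from the gradients of $m$ tested functions. We then count parameters twice. Operations with a constant operand supply one parameter each, so there are at least $mk-K$ of them. Only operations without a constant operand can change the direction of a gradient, so there are at least $mk$ of those too. See Appendix C.4.

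### 4.3. Perturbing the metric and relaxing optimality

The tree distance loss $\mathrm{DL}(n,l)$ is the length of the path from $n$ to $l$. It is decoded in linear time (Ramaswamy et al., 2015). An arbitrarily small change of its values can destroy this property.

> **Proposition 4.4.** For every branching hierarchy and $\varepsilon>0$, there is a reasonable metric with $\max|C-\mathrm{DL}|\le\varepsilon$ for which every randomized decoder has cost at least $2^{-17}d_{\max}K$.

The proof is in Appendix C.5. In contrast, accepting a small excess risk removes the dependence on $q$.

> **Proposition 4.5.** Let $C$ be reasonable with values in $[0,1]$, and let $\varepsilon\in(0,1)$. The best node with $p(n)>\varepsilon$ has risk within $\varepsilon$ of the optimum. It can be found at cost $\mathcal O(d_{\max}K/\varepsilon+|\mathcal N|)$.

*Proof.* Suppose an optimal $n$ has $p(n)\le\varepsilon$. Let $c$ be its shallowest ancestor with $p(c)\le\varepsilon$, so that $\pi(c)$ is a candidate. For $l\notin\mathcal L(c)$, reasonableness gives $C(\pi(c),l)\le C(n,l)$. The other leaves have mass at most $\varepsilon$. The cost follows from $W_\varepsilon\le1+d_{\max}/\varepsilon$. ∎

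**Summary of Contributions.** Exact decoding over $\mathcal M_q$ costs $\Theta(W_qK)$. Randomization and preprocessing save at most a constant factor. For deterministic decoders with $1\ll W_q\ll K$, only lower-order terms can be saved.

## 5. Numerical illustration

Table 1 evaluates Theorem 4.3 and Proposition 3.4 at $q=\frac12$, using the hierarchy sizes reported by Plaud et al. (2025). Already at these sizes, pruning is within a factor $1.5$ of the best deterministic guarantee.

*Table 1. Worst-case arithmetic operations per sample over $\mathcal M_{1/2}$.*

| Hierarchy | Leaves | Nodes | Depth | Lower bound | Pruning |
|---|---|---|---|---|---|
| tieredImageNet-H | 608 | 843 | 12 | 13,384 | 17,256 |
| iNat19 | 1,010 | 1,190 | 7 | 12,920 | 18,357 |

## 6. Conclusion

Hierarchical reasonableness allows a decoder to discard unlikely nodes. We showed that, for exact decoding in the worst case, it allows essentially nothing more. Faster algorithms must use further structure of the metric or relax the task. Natural next questions are the leading constant for randomized decoders and the construction of explicit hard metrics with small integer costs.

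## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\operatorname{supp}\alpha$ | indices of the nonzero entries of $\alpha\in\mathbb Z^m$ |
| $\lvert\alpha\rvert$ | the signed sum $\alpha_1+\dots+\alpha_m$ |
| $u^\alpha$, $\partial^\gamma$ | monomial and partial derivative in multi-index notation |
| $f\sim g$ | $f/g\to1$ as $\tau\to\infty$ |

## Appendix B. Limitations

The lower bounds concern exact decoding of one real-valued input, using arithmetic and sign tests. They do not cover rounding, bit operations or work shared across a batch.

The hard inputs lie extremely close to a tie. High precision is unavoidable when preprocessing is unlimited, since $b$-bit inputs can be identified with $\mathcal O(Kb)$ instructions and answered from a table.

The hard metrics are shown to exist but are not explicit. We claim nothing about specific scores such as Wu–Palmer or $\mathrm{hF}_\beta$.

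## Appendix C. Proofs

### C.1. Planting a matrix in a reasonable metric

> **Definition C.1.** A *frame* for $q$ consists of an ancestor-closed set $S=\{\mathbf r,n_1,\dots,n_m\}$ with $m\ge1$ and $k:=K-2m-1\ge1$, a rational $p^*\in\Delta(\mathcal L)$, numbers $(\theta_n)_{n\ne\mathbf r}$ and a margin $\sigma>0$, such that:
>
> - $p^*(l)\ge\sigma$ for all leaves, and $q+\sigma\le\theta_n\le1-\sigma$ for all $n\ne\mathbf r$;
> - $\theta_n=p^*(n)$ for $n\in S\setminus\{\mathbf r\}$, and $\theta_n\ge p^*(n)+\sigma$ for $n\notin S$.

Put $\eta=\sigma/(8K)$ and
$$C_\theta(n,l)=\sum_{a\in\mathcal A(n)\setminus\{\mathbf r\}}\big(\theta_a-\mathbf 1(l\in\mathcal L(a))\big).$$

> **Lemma C.2.** Fix a frame. There is an affine map $z=(x,y)\mapsto p_z$ on $\mathbb R^m\times\mathbb R^k$, with rational coefficients, that has the following property. For each $M\in[0,K]^{m\times k}$ there is $C_M\in\mathcal M_q$ with $|C_M-C_\theta|\le\sigma/8$ such that, whenever $\|z\|_1\le\sigma/4$, we have $p_z\in\Delta(\mathcal L)$, all optimal nodes lie in $S$, and
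> $$\mathcal R(\mathbf r|p_z)=0,\qquad\mathcal R(n_i|p_z)=\eta\,(x+My)_i.$$

*Proof.* Group the leaves by their deepest ancestor in $S$, and pick a reference leaf in each group. There are at most $m+1$ groups, so we can choose $m+k=K-m-1$ distinct non-reference leaves $l_1,\dots,l_{m+k}$. Obtain $p_z$ from $p^*$ by moving mass $z_j$ to $l_j$ from the reference leaf of its group, for each $j$.

The probability of any node changes by at most $\|z\|_1$, so $p_z\in\Delta(\mathcal L)$. Leaves of one group have the same ancestors in $S$, so $p_z(n)=p^*(n)$ on $S$. Hence all nodes of $S$ have risk $0$ under $C_\theta$.

Let $A_i(l_j)$ be the $(i,j)$ entry of the matrix $[\,\mathrm{Id}\mid M\,]$, and let $A_i(l)=0$ for the other leaves. Define
$$E(n_i,l)=A_i(l)-\sum_{l'}p^*(l')A_i(l'),\qquad C_M=C_\theta+\eta E,$$
with $E(n,\cdot)=0$ at all other nodes. Then $\sum_lp_z(l)E(n_i,l)=(x+My)_i$, which gives the stated risks.

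Since $|\eta E|\le\sigma/8$, each increment $\delta_{nl}$ of $C_M$ is within $\sigma/4$ of $\theta_n-\mathbf 1(l\in\mathcal L(n))$. So $C_M$ is reasonable, with $a_n\ge\theta_n-\sigma/4$ and $b_n\le1-\theta_n+\sigma/4$. This gives $a_n/(a_n+b_n)\ge\theta_n-\sigma/4>q$. Finally, for $n\notin S$,
$$\mathcal R(n|p_z)-\mathcal R(\pi(n)|p_z)\ge\theta_n-p_z(n)-\sigma/4\ge\sigma/2,$$
so $n$ is not optimal. ∎

### C.2. Signs near a tie

Fix a frame and $M$. Order $\mathbb Z^m$ by declaring $\alpha\prec\beta$ when $(|\alpha|,\alpha_m,\dots,\alpha_1)$ is lexicographically smaller than $(|\beta|,\beta_m,\dots,\beta_1)$. For a nonzero $g\in\mathbb R[x,y]$, write
$$\tilde g(u,y):=g(u-My,y)=\sum_\alpha c_\alpha(y)\,u^\alpha.$$
Let $v(g)\in\mathbb N^m$ be the $\prec$-least $\alpha$ for which $c_\alpha$ is not the zero polynomial. The order is translation invariant, so $v(gg')=v(g)+v(g')$. We extend $v$ to nonzero rational functions by $v(g/g')=v(g)-v(g')$.

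For $\tau>1$, put $u_i(\tau)=\exp(-\tau^{m+1}-\tau^i)$. If $\alpha\prec\beta$, then $u(\tau)^{\beta-\alpha}\to0$ as $\tau\to\infty$. For $I\subseteq[m]$, let $u^I(\tau)$ be $u(\tau)$ with the coordinates in $I$ negated, and put
$$z^I=z^I(y,\tau)=(u^I(\tau)-My,\;y).$$

We take $y$ in a cube $Y$ around $0$, small enough that $\|z^I\|_1\le\sigma/4$ on $Y$ for all large $\tau$. By Lemma C.2, the unique optimal node is then $\mathbf r$ at $z^\emptyset$, and $n_{\min I}$ at $z^I$ for $I\ne\emptyset$.

The least monomial dominates all others along these curves. Thus, for each nonzero rational function $\varphi$ and almost every $y$, there is $c\ne0$ such that, for all $I$,
$$\varphi(z^I)\sim(-1)^{\sum_{i\in I}v(\varphi)_i}\;c\;u(\tau)^{v(\varphi)}.\tag{1}$$

A *run* is a path of a program followed by some $p_z$ with $\|z\|_1\le\sigma/4$. Along a run, the usual rules for fractions express each operand as a quotient of polynomials in $z$. The denominator is nonzero at every input that reaches that instruction.

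> **Lemma C.3.** For each program and almost every $y\in Y$, one run is followed by $z^\emptyset$ for all large $\tau$. If $\sum_{i\in I}v(\varphi)_i$ is even for every nonzero function $\varphi$ tested on this run, then $z^I$ also follows it for all large $\tau$.

*Proof.* The program is finite, so for almost every $y$, (1) holds for all nonzero functions tested on its runs. Each of them eventually has constant sign at $z^\emptyset$. Under the parity condition, it has the same sign at $z^I$. An identically zero function gives the same outcome on all inputs. Both claims follow by induction along the path. ∎

### C.3. Randomized decoders

A *circuit* of length $t$ is a sequence of $t$ operations $+,-,\times$ whose operands are the forms $p_z(l)$, earlier results or real constants. It computes its last result. Put $s=\lceil m/3\rceil$.

> **Lemma C.4.** If $C_M$ has a randomized decoder of cost $T$, then a circuit of length at most $4T$ computes a nonzero polynomial $g$ with $|\operatorname{supp}v(g)|\ge s$.

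*Proof.* Say that a run *sees* $i$ if $v(\varphi)_i\ne0$ for some nonzero $\varphi$ tested on it. Let $s^*$ be the largest number of indices seen by a run of any of the decoder's programs.

Draw the program, and independently draw $y$ uniformly from $Y$. Let $X_\tau$ count the indices $i$ for which the outputs at $z^{\{i\}}$ and $z^\emptyset$ differ. For each $i$, both outputs are correct with probability at least $1/3$. Hence $\mathbb EX_\tau\ge m/3$ for all large integers $\tau$.

By Lemma C.3 and Fubini's theorem, $\limsup_\tau X_\tau\le s^*$ almost surely. As $X_\tau\le m$, the reverse Fatou lemma gives $s^*\ge m/3$, so $s^*\ge s$.

Take a run that sees $s^*$ indices. Let $g$ be the product of the numerators and denominators of its nonzero tested functions. Computing $g$ takes at most four operations per arithmetic instruction and two per test. Since $v(g)$ is a sum of vectors in $\mathbb N^m$, its support contains every index seen. ∎

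The next lemma is a classical fact about generalized Wronskians.

> **Lemma C.5.** If $f_1,\dots,f_s\in\mathbb R[u]$ are linearly independent over $\mathbb R$, there are multi-indices $\gamma_1,\dots,\gamma_s$ of order at most $s-1$ such that $\det(\partial^{\gamma_a}f_i)$ is a nonzero polynomial.

*Proof.* Let $f=(f_1,\dots,f_s)$, and let $V_j$ be the $\mathbb R(u)$-span of the vectors $\partial^\gamma f$ with $|\gamma|\le j$. If $V_j=V_{j+1}$, then $V_j$ is closed under differentiation and contains every $\partial^\gamma f$. These vectors span $\mathbb R(u)^s$, because their values at $0$ span $\mathbb R^s$. So $\dim V_j$ starts at $1$ and increases strictly until it reaches $s$. ∎

We also use **Warren's theorem** (1968): $\mu$ real polynomials of degree at most $D\ge1$ in $\nu\le\mu$ variables take at most $(4eD\mu/\nu)^\nu$ sign patterns in $\{-,+\}^\mu$.

> **Lemma C.6.** Fix a frame with $m\le k$ and $k\ge64$. For all but a fraction $K^{-sk/4}$ of the matrices $M\in[K]^{m\times k}$, every randomized decoder for $C_M$ has cost greater than $mk/768$.

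*Proof.* Let $t=\lfloor sk/64\rfloor\ge1$. Call $M$ *easy* if a circuit of length $t$ computes a nonzero $g$ with $|\operatorname{supp}v(g)|\ge s$, where $v$ is defined from $M$. Shorter circuits can be padded by adding $0$. If $M$ is not easy, Lemma C.4 gives $4T>sk/64$, hence $T>mk/768$. It remains to count the easy matrices. Fix one, together with its polynomial $g$.

**Step 1: independent derivatives.** Let $\alpha=v(g)$ and $\kappa=|\alpha|$. Choose $J\subseteq\operatorname{supp}\alpha$ of size $s$ and a point $y_0$ with $c_\alpha(y_0)\ne0$. Put
$$G(u)=\sum_{|\beta|=\kappa}c_\beta(y_0)\,u^\beta.$$
For $i\in J$, the $\prec$-least exponent of $\partial_iG$ is $\alpha$ with its $i$-th entry lowered by one. These exponents are distinct, so the $\partial_iG$, $i\in J$, are linearly independent.

Lemma C.5 gives $\gamma_1,\dots,\gamma_s$ of order at most $s-1$ and a point $w$ such that $\big(\partial^{\gamma_a}\partial_iG(w)\big)_{a\in[s],\,i\in J}$ is invertible. In particular $\kappa_a:=\kappa-1-|\gamma_a|\ge0$.

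**Step 2: recovering $s$ rows of $M$.** For $\lambda>0$, evaluate at $z_0=(\lambda w-My_0,\,y_0)$ the matrices
$$P_{ai}=\partial_x^{\gamma_a}\partial_{x_i}g\quad(i\in[m]),\qquad Q_{aj}=\partial_x^{\gamma_a}\partial_{y_j}g\quad(j\in[k]).$$
Every $c_\beta$ with $|\beta|<\kappa$ vanishes identically. The chain rule therefore gives, as $\lambda\to0$,
$$P_{ai}=\lambda^{\kappa_a}\big(\partial^{\gamma_a}\partial_iG(w)+\mathcal O(\lambda)\big),$$
$$(Q-PM)_{aj}=\partial_u^{\gamma_a}\partial_{y_j}\tilde g(\lambda w,y_0)=\mathcal O(\lambda^{\kappa_a+1}).$$

Write $P_J,P_{J^c}$ for the column blocks of $P$, and $M_J,M_{J^c}$ for the row blocks of $M$. Dividing row $a$ by $\lambda^{\kappa_a}$ shows that $P_J$ is invertible for small $\lambda$ and that $P_J^{-1}(Q-PM)\to0$. Fix $\lambda$ so small that every entry of
$$P_J^{-1}(Q-P_{J^c}M_{J^c})-M_J\tag{2}$$
has absolute value less than $\frac12$.

**Step 3: few parameters.** The *skeleton* of the circuit is its description with every constant replaced by one placeholder symbol. Since $K\ge64$ and $t\le K^2/64$, there are at most $(3(K+t)^2)^t\le K^{4t}$ skeletons.

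Let $\zeta\in\mathbb R^{2t}$ list the values at $z_0$ of the two operands of each operation. For an operand $f$, write $\hat f=f-f(z_0)$ as a polynomial in $z-z_0$. For a constant, $\hat f=0$. For an input, $\hat f$ is a linear form that depends only on the frame. Moreover
$$\widehat{f_1\pm f_2}=\hat f_1\pm\hat f_2,\qquad\widehat{f_1f_2}=f_1(z_0)\hat f_2+f_2(z_0)\hat f_1+\hat f_1\hat f_2.$$
By induction on $i$, each Taylor coefficient of order $j\ge1$ of the $i$-th result is a polynomial in $\zeta$ of degree at most $ij$. This polynomial is determined by the skeleton. Hence the entries of $P$ and $Q$ are polynomials in $\zeta$ of degree at most $ts$.

**Step 4: counting.** Fix the skeleton, $J$, the $\gamma_a$ and $M_{J^c}$. Put $B=\det P_J$ and $H=\operatorname{adj}(P_J)(Q-P_{J^c}M_{J^c})$, viewed as polynomials in $\zeta$. Consider the $skK$ polynomials
$$B\cdot\big(H_{ij}-(b-\tfrac12)B\big),\qquad i\in J,\ j\in[k],\ b\in[K],$$
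each of degree at most $2ts^2$. By (2), at the actual $\zeta$ such a polynomial is positive if $b\le M_{ij}$ and negative otherwise. Their signs thus determine $M_J$. Warren's theorem leaves at most
$$(4es^3kK)^{2t}\le K^{12t}$$
possibilities for $M_J$.

There are at most $2^m$ choices of $J$ and at most $4^m$ choices of each $\gamma_a$. Together these number at most $8^{sm}\le K^{sk/2}$. There are $K^{(m-s)k}$ choices of $M_{J^c}$. Since $16t\le sk/4$, the number of easy matrices is at most
$$K^{4t}\cdot K^{sk/2}\cdot K^{(m-s)k}\cdot K^{12t}\le K^{mk-sk/4}.\qquad∎$$

**Proof of Theorem 4.1.** Write $W=W_q$, so that $2\le W<2K$.

*Small hierarchies.* Suppose $K<256$. For any reasonable metric, a point mass on a leaf has that leaf as its unique optimal node. A decoder therefore needs at least one test, and $1\ge2^{-17}WK$. We may take $C=4C_\theta+K$ with all $\theta_n=\frac34$.

*The frame.* Suppose $K\ge256$. Take $h\le K$ root-to-leaf paths that cover $W$ nodes, with $hq<1$. Let $h'=\max(1,\lfloor h/2\rfloor)$. Then $q\le1/(2h')$ and $h\le3h'$. Some $h'$ of the paths cover at least $(W-1)/3$ non-root nodes. Inside their union, choose an ancestor-closed $S$ with
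$$m=\min\big(\lceil(W-1)/3\rceil,\ \lfloor(K-1)/3\rfloor\big)$$
non-root nodes. Then $W/7\le m\le k$ and $k\ge K/4\ge64$.

Let $p^*$ spread mass $\frac34$ uniformly over the ends of the $h'$ paths, and mass $\frac14$ uniformly over $\mathcal L$. Every node of $S$ has
$$p^*(n)\ge\frac3{4h'}\ge q+\frac1{4K},$$
and every non-root node has $p^*(n)\le1-\frac1{4K}$. We obtain a frame by taking $\sigma=\frac1{8K}$, $\theta_n=p^*(n)$ on $S\setminus\{\mathbf r\}$, and $\theta_n=1-\sigma$ outside $S$.

*The metric.* Lemma C.6 gives an integer matrix $M$ for which decoding $C_M$ costs more than $mk/768\ge2^{-15}WK$. The values of $C_M$ lie in $[-K,K]$ and are integer multiples of $1/(256h'K^3)$. So $C=256h'K^3(C_M+K)$ has integer values in $[0,512K^5]$. It has the same threshold and the same optimal nodes as $C_M$. ∎

### C.4. Proof of Theorem 4.3

**The metric.** Choose $p^*$ such that $S=\{n:p^*(n)>q\}$ has $W$ nodes. The inequalities are strict and $W$ is maximal, so we may take $p^*$ rational and positive. Put $\theta_n=p^*(n)$ on $S\setminus\{\mathbf r\}$ and $\theta_n=(1+q)/2$ outside $S$. For small $\sigma$ this is a frame, with $m=W-1$, $k=K-2W+1$ and $mk=\Lambda$.

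Let $C=C_M$, where the entries of $M\in[0,1]^{m\times k}$ are algebraically independent over $\mathbb Q$. Fix a deterministic decoder, a point $y$ outside the null set in the proof of Lemma C.3, and the corresponding run.

**Recovering $M$.** For $I\ne\emptyset$, the correct output at $z^I$ differs from that at $z^\emptyset$. By Lemma C.3, some tested $\varphi$ has $\sum_{i\in I}v(\varphi)_i$ odd. The vectors $v(\varphi)$ therefore span $\mathbb F_2^m$ modulo $2$. Choose tested functions $\varphi_1,\dots,\varphi_m$ such that the integer matrix $V$ with rows $v(\varphi_a)$ has odd, hence nonzero, determinant.

Let $P=(\partial_{x_i}\varphi_a)$ and $Q=(\partial_{y_j}\varphi_a)$. If $g$ is the numerator or denominator of some $\varphi_a$, its least monomial dominates. At $(u(\tau),y)$ we thus have
$$\frac{u_i\,\partial_{u_i}\tilde g}{\tilde g}\to v(g)_i,\qquad\frac{\partial_{y_j}\tilde g}{\tilde g}=\mathcal O(1).$$
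Put $\Phi=\operatorname{diag}(\varphi_a)$ and $U=\operatorname{diag}(u_i(\tau))$. Along $z^\emptyset$, it follows that $\Phi^{-1}PU\to V$ and $\Phi^{-1}(Q-PM)=\mathcal O(1)$. Hence $P$ is eventually invertible, and
$$P^{-1}Q-M=U\,(\Phi^{-1}PU)^{-1}\,\Phi^{-1}(Q-PM)\to0.$$
A polynomial relation passes to the limit, so we obtain:

> $(\star)$ No nonzero polynomial with rational coefficients vanishes at $P^{-1}Q$ along a sequence $\tau\to\infty$.

In particular, suppose that the entries of $P^{-1}Q$ lie in $F(z)$, where the field $F$ is generated over $\mathbb Q$ by $j$ real numbers. The transcendence degree of $F(z)$ is at most $j+m+k\le j+K$, so
$$j\ge\Lambda-K.\tag{3}$$

**Operations with a constant operand.** Replace every result computed from constants alone by a constant. Each remaining operation has one constant operand or none. The $\varphi_a$ are defined over the field generated by these constants. By (3), at least $\Lambda-K$ operations have a constant operand.

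**Operations without a constant operand.** Say there are $b$ of them. At the point $z^\emptyset$, we give each non-constant operand a *direction*, a vector of which its gradient is a scalar multiple:

- An input gets its own gradient, which is rational.
- The result of an operation with a constant operand inherits the direction of the other operand.
- If the two operands have directions $\nu_1,\nu_2$, the gradient of the result lies in their span. Its direction can be taken to be $\nu_2$, or $\nu_1+\zeta\nu_2$ for some real $\zeta$.

One of the $2^b$ patterns of choices in the last case occurs along a sequence $\tau\to\infty$. For that pattern, all directions are fixed polynomials over $\mathbb Q$ in at most $b$ parameters.

Since $P$ is invertible, the gradients of the $\varphi_a$ are nonzero multiples of their directions. Rescaling the rows of $[P\mid Q]$ does not change $P^{-1}Q$. Along the sequence, its $\Lambda$ entries are therefore fixed rational functions over $\mathbb Q$ of at most $b$ parameters. By $(\star)$, $b\ge\Lambda$. Adding the two counts gives $2\Lambda-K$.

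**Multiplications and divisions.** Say there are $\mu$ of them. We claim that every operand is $c+\rho$, with $c\in\mathbb R$ and $\rho\in F(z)$, for a field $F$ with at most $2\mu$ generators. Inputs and constants have this form, and sums and differences preserve it. For a product or quotient of $c_1+\rho_1$ and $c_2+\rho_2$, we adjoin $c_1$ and $c_2$ to $F$.

Differentiation removes $c$, so $P$ and $Q$ have entries in $F(z)$. By (3), $2\mu\ge\Lambda-K$. This proves statement 1.

**Upper bound.** Number the leaves, padding with a zero coordinate if $K$ is odd. The identity of Winograd (1968) reads
$$\mathcal R(n|p)=\sum_j\big(p_{2j-1}+C_{n,2j}\big)\big(p_{2j}+C_{n,2j-1}\big)-\sum_jC_{n,2j-1}C_{n,2j}-\sum_jp_{2j-1}p_{2j}.$$
The second sum is precomputed. The third is the same for all nodes and can be dropped. After pruning, each of at most $W$ nodes takes $\lceil K/2\rceil$ multiplications. This proves statement 2. ∎

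### C.5. Proof of Proposition 4.4

If $K<256$, take $C=\mathrm{DL}$, which needs at least one test. Otherwise, pick $\varepsilon'\in(0,\frac14)$ with $2(d_{\max}+1)\varepsilon'\le\varepsilon$.

Let $l^+$ be a deepest leaf, and let $l^-$ be a leaf below another child of the root. Choose a positive rational $p^*$ with $p^*(l^+)>\frac12$ and $p^*(l^-)>\frac12-\varepsilon'$. Every non-root node misses one of these two leaves, so it has $p^*(n)<\frac12+\varepsilon'$.

Let $S$ consist of the root and the next $m=\min(d_{\max},\lfloor(K-1)/3\rfloor)$ nodes towards $l^+$. Then $d_{\max}/4\le m\le k$ and $k\ge K/4$. Put $\theta_n=p^*(n)$ on $S\setminus\{\mathbf r\}$ and $\theta_n=\frac12+\varepsilon'$ outside $S$. For small $\sigma\le\varepsilon'$, this is a frame for $q=\frac12$.

Take $M$ from Lemma C.6 and set $C(n,l)=d(l)+2C_M(n,l)$. This metric is reasonable and has the same optimal nodes as $C_M$. Decoding it therefore costs more than $mk/768\ge2^{-14}d_{\max}K$. Finally,
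$$\mathrm{DL}(n,l)=d(l)+2\sum_{a\in\mathcal A(n)\setminus\{\mathbf r\}}\big(\tfrac12-\mathbf 1(l\in\mathcal L(a))\big),$$
and every $\theta_a$ is within $\varepsilon'$ of $\frac12$. Hence $|C-\mathrm{DL}|\le2(d_{\max}\varepsilon'+\sigma/8)\le\varepsilon$. ∎
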